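# Self-Clocked Time Synchronization from Clock Readings: Leader Rates and the Cost of Aperiodic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the common rates that $n$ clocks can reach when each controller is timed by its own oscillator and the nodes exchange only clock readings. As for the HyNTP algorithm of Guarro and Sanfelice, the network is a strongly connected digraph, and communication occurs at common instants separated by unknown gaps in $[T_1,T_2]$. We assume $T_1<T_2$ and allow all deterministic controllers. Offsets must vanish and rates must converge from every initial condition, under link noise and oscillator wander that tend to zero. We prove that if the limiting rate is a function of the oscillator rates, then it is a fixed multiple of the rate of one fixed node. We then determine how closely the geometric mean of the oscillator rates can be approached. Let $\rho$ be the logarithmic width of the range of oscillator rates, and let $\theta=\ln(T_2/T_1)$. The optimal worst-case error in the logarithm of the rate is $\rho/2$ if $\theta\ge\rho$. Otherwise it is $\rho(\theta/\rho)^{1/n}$ up to absolute constants, and we find the sharp constant as $\theta/\rho\to0$ with $n$ fixed.

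## 1 Introduction

### 1.1 Motivation

A synchronized network has to run at some rate. Hierarchical protocols such as NTP [2] take this rate from a reference node. Consensus protocols avoid a reference, but their final rate typically depends on the initial controller states [3], [5].

Guarro and Sanfelice [1] propose an algorithm, HyNTP, that has neither drawback. It has no leader, transmits only the readings of the adjustable clocks, and tolerates aperiodic communication. They give conditions for global and robust convergence to a prescribed rate.

The flows of the HyNTP controller are integrated with respect to universal time. This is a substantial resource, since a controller state with $\dot q=1$ is a perfect clock. If the skew estimator is instead integrated with respect to the node's internal clock, its estimate converges to $1$ whatever the true skew. As [1, Remark 3.1] notes, universal time is not available to the nodes. We therefore ask how much of the performance of HyNTP any *self-clocked* algorithm can retain. In particular, can it robustly reach an average of the oscillator rates?

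### 1.2 Background and Related Work

The closest earlier result is due to Mallada, Meng, Hack, Zhang, and Tang [5, Theorem 3]. For their linear protocol, generic biased noise makes the common rate drift unless the graph has a unique leader. They remark that other protocols behave similarly. Mallada, Freeman, and Tang [6] study integral controllers without access to universal time and exhibit a continuum of synchronized solutions. Our first theorem shows that a leader is necessary for all deterministic self-clocked algorithms of the kind described in the abstract, once the rate is to be determined by the oscillators.

Average TimeSync [4] transmits more than the adjustable clock reading, and ensemble time scales [7] use a filter that sees all measured clock differences. Both lie outside our model. Known limits on clock synchronization concern identifiability under delays [8], offsets [9], [10], accuracy relative to real time [11], and stabilization time under faults [12]. We know of no earlier characterization of the attainable common rates, or of the optimal error in approaching their mean.

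Several ideas below are borrowed. Rescaling time and splicing executions are standard in impossibility proofs [11], [13]. Covering the inputs by product sets is the basic method of nondeterministic communication complexity [14]. Announcing a message that each agent accepts or rejects is the verification scenario of mechanism design [15]. Our contribution is to show that the advance of the common clock between two events acts as such a message, and that aperiodicity limits its resolution to $\theta$.

### 1.3 Contributions

For deterministic self-clocked algorithms that exchange only clock readings, with $T_1<T_2$, we obtain the following.

- A function of the oscillator rates can be reached globally, under vanishing noise and wander, if and only if it is a fixed multiple of one node's rate (Theorem 4.1).
- For continuous controllers that use only offsets and have ultimately bounded states, global convergence to such a function already forces a leader, without any perturbation (Theorem 4.2).
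- We determine the optimal error for every averaging rule when $\theta\ge\rho$. For the geometric mean, we determine it up to absolute constants for all $n$ and $\theta$, and asymptotically as $\theta/\rho\to0$ (Theorem 4.3).
- For a prescribed rate, which is the objective in [1], the optimal error is $\min\{\theta,\rho/2\}$ (Proposition 4.4).

### 1.4 Organization and Notation

Sections 2 and 3 give the model and the problem, and Section 4 states the results. Section 5 proves the lower bounds. Section 6 constructs the matching algorithm, and Section 7 gives examples. Auxiliary results are proved in the appendix.

*Notation.* The vector of ones is $\mathbf 1$, the maximum norm is $|\cdot|_\infty$, and $\overline A$ is the closure of $A$. For $\alpha\in\mathbb R^n$, let $\mu(\alpha)=\frac1n\sum_i\alpha_i$. Boxes and cubes are closed and parallel to the axes.

## 2 Preliminaries

### 2.1 Preliminaries on Graphs and Clocks

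The network is a strongly connected digraph on $\{1,\dots,n\}$, with $n\ge2$ and no self-loops. Node $i$ hears its in-neighbors $\mathcal N(i)$. It has an internal clock $\tau_i^*$ and an adjustable clock $\tilde\tau_i$. Communication events occur at times $0=t_0<t_1<\cdots$. We assume

$$
\dot\tau_i^*(t)=a_i(t)\in[a_{\min},a_{\max}],\qquad \nu_j:=t_{j+1}-t_j\in[T_1,T_2], \tag{1}
$$

where the $a_i$ are measurable, $0<a_{\min}<a_{\max}$, and $0<T_1<T_2$. Define

$$
\rho=\ln(a_{\max}/a_{\min}),\qquad \theta=\ln(T_2/T_1).
$$

We choose the units of time and of clock readings so that $T_1=a_{\min}=1$. The increments $h_i(j)=\tau_i^*(t_{j+1})-\tau_i^*(t_j)$ then lie in $[1,H]$, where $H=e^{\rho+\theta}$.

At event $j$, node $i$ receives $y_{ik}(j)=\tilde\tau_k(t_j)+m_{ik}(j)$ for each $k\in\mathcal N(i)$, where $m_{ik}$ is link noise. Let $y_i(j)$ list these values together with $\tilde\tau_i(t_j)$.

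### 2.2 Preliminaries on Self-Clocked Algorithms

**Definition 2.1.** A *self-clocked algorithm* consists of nonempty sets $Z_i$ and maps $g_i,F_i$, acting by

$$
\begin{aligned}
\tilde\tau_i(t)&=\tilde\tau_i(t_j)+g_i\big(z_i(j),y_i(j),\tau_i^*(t)-\tau_i^*(t_j)\big),\qquad t\in(t_j,t_{j+1}],\\
z_i(j+1)&=F_i\big(z_i(j),y_i(j),h_i(j)\big)\in Z_i .
\end{aligned}\tag{2}
$$

A *solution* is determined by an initial condition in $\mathbb R^n\times\prod_iZ_i$, by rates and gaps satisfying (1), and by the noise.

No regularity is imposed. The maps may depend on the node, the whole graph, and the bounds in (1). The state may store the entire local history. From now on, "algorithm" means self-clocked algorithm.

## 3 Problem Statement

Let $Q=(0,\rho)^n$ be the set of logarithmic oscillator rates. A solution is *nominal at* $\alpha\in Q$ if $a_i\equiv e^{\alpha_i}$ and $m\equiv0$. It is *asymptotically nominal at* $\alpha$ if $a_i(t)\to e^{\alpha_i}$ and $m(j)\to0$.

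A solution *synchronizes at* $x\in\mathbb R$ if, for all $i,k$,

$$
\tilde\tau_i(t_j)-\tilde\tau_k(t_j)\to0,\qquad
\sigma_j:=\frac{\tilde\tau_1(t_j)-\tilde\tau_1(t_{j-1})}{\nu_{j-1}}\to e^x. \tag{3}
$$

**Problem 3.1.** Given a *rule* $f:Q\to\mathbb R$ and $\varepsilon\ge0$, design an algorithm such that, for every $\alpha\in Q$, every solution that is asymptotically nominal at $\alpha$ synchronizes at some $x$ with $|x-f(\alpha)|\le\varepsilon$.

Such an algorithm *tracks $f$ with error $\varepsilon$*. Let $E(f)$ be the infimum of the attainable errors.

**Remark 3.2.** Our lower bounds use only (3). Our algorithms have Lipschitz adjustable clocks and satisfy the continuous-time form used in [1, Problem 3.1]:

$$
\tilde\tau_i(t)-\tilde\tau_k(t)\to0,\qquad \dot{\tilde\tau}_i(t)\to e^x . \tag{4}
$$

Derivatives are understood almost everywhere.

**Remark 3.3.** Convergence under vanishing perturbations is weaker than input-to-state stability with respect to the same perturbations. Our perturbations differ from those in [1]: noise belongs to a link rather than to a node, and oscillator rates may vary. The lower bounds in Theorems 4.1 and 4.3 use both features. Theorem 4.2 uses neither.

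## 4 Main Results

A *leader rule* has the form $f(\alpha)=\alpha_\ell+c$, with $\ell$ and $c$ fixed. Under it, the network runs at $e^c$ times the rate of oscillator $\ell$.

**Theorem 4.1.** *Let $T_1<T_2$, and let $f:Q\to\mathbb R$ be any function. Some algorithm tracks $f$ with error zero if and only if $f$ is a leader rule.*

For regular controllers, the robustness requirement can be dropped.

**Theorem 4.2.** *Let $T_1<T_2$, and consider an algorithm with the following properties.*

1. *Each $Z_i$ is a metric space. The maps $F_i,g_i$ are continuous and depend on $y_i$ only through the offsets $y_{ik}-\tilde\tau_i$.*
2. *There are compact sets $K_i\subset Z_i$ such that every nominal solution has $z_i(j)\in K_i$ for all large $j$.*
3. *For every $\alpha\in Q$, every nominal solution at $\alpha$ synchronizes at $f(\alpha)$.*

*Then $f$ is a leader rule.*

Other rules can therefore only be approximated. Call $f:\mathbb R^n\to\mathbb R$ an *averaging rule* if it is symmetric, nondecreasing in each coordinate, zero at the origin, and satisfies

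$$
f(\alpha+s\mathbf 1)=f(\alpha)+s . \tag{5}
$$

Such a function is $1$-Lipschitz for $|\cdot|_\infty$. The arithmetic, geometric, and harmonic means of the rates give averaging rules, as do their median and maximum. The geometric mean corresponds to $\mu$.

Let $D_n$ be the maximum of the probability density of the mean of $n$ independent uniform variables on $[0,1]$. For example, $D_2=2$ and $D_3=9/4$.

**Theorem 4.3.** *Let $r=\theta/\rho>0$. The following hold on every strongly connected digraph.*

*(a) If $r\ge1$, then $E(f)=\rho/2$ for every averaging rule $f$.*

*(b) If $r\le1$, then*

$$
\tfrac12(3n+3)^{-1/(n-1)}\ \le\ \frac{E(\mu)}{\rho\,r^{1/n}}\ \le\ \Big(1+\frac1n\Big)n^{1/n}. \tag{6}
$$

*In particular, the middle quantity lies in $[1/18,3]$.*

*(c) For fixed $n$, as $r\to0$,*

$$
E(\mu)=(1+o(1))\,\frac{\rho}{2}\,(D_n r)^{1/n}.
$$

**Proposition 4.4.** *For a constant rule $f\equiv x^*$, we have $E(f)=\min\{\theta,\rho/2\}$.*

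## 5 Key Properties of Self-Clocked Algorithms

### 5.1 Locking and Splicing

In this subsection, fix an algorithm that tracks $f$ with error $\varepsilon$. A nominal solution at $\alpha$ is *locked at* $P\in\mathbb R$ if, for some $v\in(0,\theta)$,

$$
\nu_j\to e^v,\qquad \tilde\tau_i(t_j)-je^P\to0\quad\text{for all }i .
$$

Such a solution synchronizes at $P-v$. Let $S_P$ be the set of vectors $\alpha+v\mathbf 1$ arising in this way. The $i$-th coordinate of this vector is $\lim_j\ln h_i(j)$.

The communication schedule can force a lock, using one value of $P$ for each window of width $\theta$.

**Lemma 5.1.** *Let $\alpha\in Q$, and let $\mathcal P$ be a finite set such that the intervals $(P-\theta,P)$, $P\in\mathcal P$, cover $[f(\alpha)-\varepsilon,f(\alpha)+\varepsilon]$. Then some nominal solution at $\alpha$ is locked at an element of $\mathcal P$.*

Solutions locked at the same $P$ transmit asymptotically identical readings. Their nodes can thus be combined into one network.

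**Lemma 5.2.** *Let $p^1,\dots,p^n\in S_P$. Suppose that $\beta\in Q$ and $u\in[0,\theta]$ satisfy $\beta_i+u=p^i_i$ for all $i$. Then some solution that is asymptotically nominal at $\beta$ synchronizes at $P-u$. Consequently, $|P-u-f(\beta)|\le\varepsilon$.*

**Lemma 5.3.** *If $f$ is an averaging rule, then every nonempty $S_P$ lies in a box whose lower and upper corners $p^-,p^+$ satisfy $f(p^+)-f(p^-)\le2\varepsilon$.*

### 5.2 Proof of Necessity in Theorem 4.1

We use the following characterization of leader rules.

**Lemma 5.4.** *Suppose that $f:Q\to\mathbb R$ is continuous, that each level set is a Cartesian product, and that (5) holds whenever both arguments lie in $Q$. Then $f$ is a leader rule.*

Let an algorithm track $f$ with error zero. To prove continuity, let $\alpha^k\to\alpha$ in $Q$. Build a noise-free solution with unit gaps in stages. In stage $k$, hold the logarithmic rates at $\alpha^k$ until a later event at which $|\sigma_j-e^{f(\alpha^k)}|<1/k$. Each stage ends, since an infinite stage would give a solution that is asymptotically nominal at $\alpha^k$. The completed solution is asymptotically nominal at $\alpha$. Hence $\sigma_j\to e^{f(\alpha)}$, and so $f(\alpha^k)\to f(\alpha)$.

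Next, let $f(\alpha)=x$ and $P=x+\theta/2$. Lemma 5.1 with $\mathcal P=\{P\}$ gives a locked solution, and its value of $v$ is $P-x$. Thus $\alpha+\frac\theta2\mathbf 1\in S_P$ for every $\alpha\in f^{-1}(x)$.

By Lemma 5.2 with $u=\theta/2$, a vector whose coordinates are each taken from a point of $f^{-1}(x)$ also lies in $f^{-1}(x)$. Level sets are therefore products. The same lemma, with $\beta=\alpha+s\mathbf 1$ and $u=\theta/2-s$, gives (5) for $|s|\le\theta/2$. Convexity of $Q$ extends this to all admissible $s$. Lemma 5.4 completes the proof. ∎

### 5.3 Proof of Theorem 4.2

Write $F_{i,h}$ and $g_{i,h}$ for the maps on $Z_i$ obtained with zero offsets and increment $h$. Let $R_i$ be the set of $(h,\lambda)\in[1,H]\times\mathbb R$ for which some $z\in K_i$ satisfies

$$
g_{i,h}\big(F_{i,h}^{\,k}(z)\big)=\lambda\qquad\text{for all }k\ge0 .
$$

The set of such triples $(z,h,\lambda)$ is compact, so $R_i$ is compact. We claim that, for $\alpha\in Q$ and $v\in[0,\theta]$,

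$$
\lambda=e^{f(\alpha)+v}\iff (e^{\alpha_i+v},\lambda)\in R_i\ \text{ for all }i .
$$

For the forward implication, take a nominal solution with constant gap $e^v$. Its offsets tend to zero and its adjustable clock increments tend to $\lambda$. By continuity, any limit point of $z_i(j)$ serves as $z$.

For the converse, start every node at its witnessing state, with all adjustable clocks equal and constant gap $e^v$. The offsets at events remain zero, and every increment is $\lambda$. Property 3 gives $\lambda=e^{f(\alpha)+v}$.

Taking $v=0$ shows that the level sets of $f$ are products. It also shows that $e^f$ is bounded and has a closed graph in $Q\times\mathbb R$, so $f$ is continuous. Finally, $f(\alpha)+v$ depends only on $\alpha+v\mathbf 1$. This gives (5) for $|s|\le\theta$, and then for all admissible $s$. Apply Lemma 5.4. ∎

### 5.4 Proof of the Lower Bounds in Theorem 4.3

*Part (a).* Suppose that $f$ is tracked with error $\varepsilon<\rho/2\le\theta/2$. For small $\delta>0$, let $\alpha^k$ have coordinate $k$ equal to $\rho-\delta$ and all others equal to $\delta$. By symmetry, these $n$ points have a common value $f_0$.

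Put $P=f_0+\theta/2$. Lemma 5.1 gives numbers $v_k$ with $\alpha^k+v_k\mathbf 1\in S_P$. The corners in Lemma 5.3 then satisfy

$$
p_k^+\ge\rho-\delta+v_k,\qquad p^-_{k+1}\le\delta+v_k,
$$

with indices modulo $n$. Thus $p^+$ exceeds a cyclic permutation of $p^-$ by at least $\rho-2\delta$ in every coordinate. It follows that

$$
2\varepsilon\ge f(p^+)-f(p^-)\ge\rho-2\delta .
$$

Letting $\delta\to0$ gives a contradiction.

*A volume inequality.* Suppose that $\mu$ is tracked with error $w/2$. Let $I$ be a closed interval of length $|I|$. Its enlargement by $w/2$ on each side is covered by at most $(|I|+w)/\theta+1$ intervals $(P-\theta,P)$.

By Lemmas 5.1 and 5.3, the set $\{\alpha\in Q:\mu(\alpha)\in I\}$ is covered by that many sets $B-[0,\theta]\mathbf 1$. Here each $B$ is a box whose side lengths $w_i$ have mean at most $w$. Sweeping $B$ along the diagonal gives volume

$$
\prod_iw_i+\theta\sum_i\prod_{k\ne i}w_k\ \le\ w^n+n\theta w^{n-1}.
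$$

We used Maclaurin's inequality [16]: the average of the products of $k$ out of $n$ nonnegative numbers is at most the $k$-th power of their mean. Therefore

$$
\operatorname{vol}\{\alpha\in Q:\mu(\alpha)\in I\}\le\Big(\frac{|I|+w}{\theta}+1\Big)\,w^{n-1}(w+n\theta). \tag{7}
$$

By passing to the infimum, (7) holds for $w=2E(\mu)$.

*Part (b).* Write $2E(\mu)=w=c\rho r^{1/n}$. We may assume $c\le1$. Take $I=[0,\rho]$. Then $(\rho+w)/\theta+1\le3/r$ and $w+n\theta\le(n+1)\rho r^{1/n}$. Inequality (7) gives $1\le3(n+1)c^{n-1}$, which is the lower bound in (6).

*Part (c).* Fix $D<D_n$. The density defining $D_n$ is continuous. Hence there is an interval $I$, with $|I|/\rho>0$ fixed, for which the left side of (7) is at least $D|I|\rho^{n-1}$.

By (6), whose upper bound is proved independently in Section 6, we have $w/\rho\to0$ and $\theta/w\to0$ as $r\to0$. The right side of (7) is therefore $(1+o(1))|I|w^n/\theta$. This gives $w^n\ge(1-o(1))Dr\rho^n$. Let $D\uparrow D_n$. ∎

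### 5.5 Proof of the Lower Bound in Proposition 4.4

Suppose that $x^*$ is tracked with error $\varepsilon$, where $\varepsilon<s<\min\{\theta,\rho/2\}$. Consider nominal solutions at $\alpha=\frac\rho2\mathbf 1$.

Suppose that the gaps eventually equal $1$ and the solution synchronizes at $x$. Slowing its tail by the factor $e^s$ leaves all local observations unchanged. It gives a nominal solution at $\alpha-s\mathbf 1$ that synchronizes at $x-s$. Hence $x\ge x^*+(s-\varepsilon)$. If the gaps eventually equal $e^\theta$, speeding up the tail similarly gives $x\le x^*-(s-\varepsilon)$.

Let $\delta=(s-\varepsilon)/2$. Use unit gaps until $\sigma_j>e^{x^*+\delta}$, then gaps $e^\theta$ until $\sigma_j<e^{x^*-\delta}$, and repeat. Every stage ends by the preceding paragraph. The resulting nominal solution does not synchronize, which is a contradiction. ∎

## 6 A Distributed Hybrid Controller Matching the Bounds

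Node 1 proposes a logarithmic rate correction $c(j)$, and the other nodes follow its clock. A follower that objects raises a flag $\xi_i(j)\in\{0,1\}$ and runs slightly ahead. Flags are never transmitted. Node 1 detects them through the offsets they cause.

### 6.1 Tracking Law

Take a spanning tree directed away from node 1. Put $\eta=1/(4+12H)$. For $\chi=(\chi_2,\dots,\chi_n)$, define

$$
\|\chi\|=\max_i\eta^{\operatorname{depth}(i)}|\chi_i|,
\qquad\text{so that}\qquad \eta^n|\chi|_\infty\le\|\chi\|\le|\chi|_\infty .
$$

Each follower $i\ge2$ uses weights $W_{ik}$ that are positive on $\mathcal N(i)$, zero elsewhere, and sum to one. We choose them so that the matrix $W=(W_{ik})_{i,k\ge2}$ has induced norm $\|W\|\le2\eta$. This is possible because placing all weight on the parent gives norm at most $\eta$, and a small perturbation makes the remaining weights positive.

Let $\bar y_1(j)=\tilde\tau_1(t_j)$, and let $\bar y_i(j)=\sum_{k\in\mathcal N(i)}W_{ik}y_{ik}(j)$ for $i\ge2$. Set $\lambda_i(j)=\bar y_i(j)-\bar y_i(j-1)$. Each node stores $\bar y_i(j-1)\in\mathbb R$ and $h_i(j-1)\in[1,H]$. With a parameter $\kappa>0$ and elapsed internal time $s$, the clocks advance by

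$$
\begin{aligned}
g_1&=e^{c(j)}s,\\
g_i&=\frac{\lambda_i(j)}{h_i(j-1)}\,s+\min\{s,1\}\big(\bar y_i(j)+\kappa\xi_i(j)-\tilde\tau_i(t_j)\big),\qquad i\ge2 .
\end{aligned}\tag{8}
$$

Let $\chi_i(j)=\tilde\tau_i(t_j)-\tilde\tau_1(t_j)$. For a fixed $\xi\in\{0,1\}^{n-1}$, define

$$
\chi^\xi=\kappa\sum_{k\ge0}W^k\xi,\qquad
V_\xi(j)=\max\Big\{\|\chi(j)-\chi^\xi\|,\ \tfrac12\|\chi(j-1)-\chi^\xi\|\Big\}.
$$

**Lemma 6.1.** *Along a solution of (8) that is asymptotically nominal at $\alpha$ and has bounded $c(\cdot)$,*

$$
V_\xi(j+1)\le\tfrac12V_\xi(j)+\kappa\|\xi(j)-\xi\|+H\big|e^{c(j)}-e^{c(j-1)}\big|+o(1). \tag{9}
$$

*If $c(j)\to c$ and the flags are eventually zero, then (4) holds with $x=\alpha_1+c$.*

### 6.2 Proposal and Veto Logic

Let $A_1,\dots,A_n\subset\mathbb R^2$ be open sets. The logic uses a finite list $\mathcal C$ of corrections, a threshold $\gamma>0$, and integers $M_0\ge1$ and $M=2nM_0$.

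- Node $i$ *passes* at event $j$ if $\lambda_i(j)>0$ and $(\ln h_i(j-1),\ln\lambda_i(j))\in A_i$. Otherwise it *fails*.
- A follower has $\xi_i(j)=1$ exactly when it failed at one of the events $j-M+1,\dots,j$.
- Node 1 has an *alarm* at event $j$ if it fails, or if $y_{1k}(j)-\tilde\tau_1(t_j)\ge\gamma$ for some $k\in\mathcal N(1)$.
- Node 1 *switches* cyclically to the next element of $\mathcal C$ if it has an alarm and its previous switch was at least $M+2M_0$ events ago. Otherwise $c(j)=c(j-1)$.

Bounded counters implement these rules. Their initial values are arbitrary.

**Proposition 6.2.** *Suppose that for every $\alpha\in\overline Q$ there is an $x$ such that*

$$
(\alpha_i+v,\ x+v)\in A_i\qquad\text{for all }i\text{ and all }v\in[0,\theta]. \tag{10}
$$

*Then $\mathcal C,\kappa,\gamma,M_0$ can be chosen with the following property. For every $\alpha\in Q$ and every solution that is asymptotically nominal at $\alpha$, there are $x\in\mathbb R$ and $v\in[0,\theta]$ such that (4) holds and*

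$$
(\alpha_i+v,\ x+v)\in\overline{A_i}\qquad\text{for all }i. \tag{11}
$$

To track the mean, we let the common rate encode the name of a small cube containing $\alpha$. Each node checks its own coordinate.

**Lemma 6.3.** *Let $\overline Q$ be covered by finitely many cubes of side $w$. Suppose that the values of $\mu$ at their centers lie in an arithmetic progression of step $d$, and that each value occurs at most $N$ times. If $N\theta<d$, then $E(\mu)\le(w+d)/2$.*

### 6.3 Proof of the Upper Bounds

*Sufficiency in Theorem 4.1.* Relabel node $\ell$ as node 1. Use (8) with constant correction $c$ and zero flags, and apply Lemma 6.1.

*Proposition 4.4.* The leader rule $\alpha_1+x^*-\rho/2$ is within $\rho/2$ of $x^*$. Alternatively, take $A_i=\mathbb R\times(x^*-\delta,x^*+\theta+\delta)$. Then $x=x^*$ satisfies (10), and (11) gives $|x-x^*|\le\theta+\delta$. Let $\delta\to0$.

*Theorem 4.3(a).* Take $A_i=\{(p,P):|P-p|<\rho/2+\delta\}$. Then $x=\rho/2$ satisfies (10). By (11), the limit satisfies $|x-\alpha_i|\le\rho/2+\delta$ for all $i$. An averaging rule lies between the smallest and largest coordinates, so $E(f)\le\rho/2$. This bound holds for every $r$.

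*Theorem 4.3(b).* Let $L^*=(nr)^{-1/n}$. The upper bound in (6) reads $E(\mu)\le(1+1/n)\rho/L^*$. If $L^*\le1$, it follows from $E(\mu)\le\rho/2$.

Otherwise choose an integer $L\in[L^*/2,L^*)$, and divide $\overline Q$ into $L^n$ cubes of side $w=\rho/L$. We can take $d=w/n$ and $N=L^{n-1}$. The condition $N\theta<d$ is equivalent to $L<L^*$. Lemma 6.3 gives $E(\mu)\le(1+1/n)\rho/(2L)$, as required.

*Theorem 4.3(c).* Fix an integer $q\ge1$, and set $w=(1+1/q)\rho(D_nr)^{1/n}$. Tile $\mathbb R^n$ by cubes of side $w$ centered at

$$
w\,(k_1,\dots,k_{n-1},\ k_n+k_1/q),\qquad k\in\mathbb Z^n,
$$

and keep those that meet $\overline Q$. The means of the centers are multiples of $d=w/(nq)$.

Fix one such mean $x$. It determines $k_1$ modulo $q$, and it determines $k_n$ from $k_1,\dots,k_{n-1}$. To each retained cube with this mean, attach the brick

$$
w(k_1,\dots,k_{n-1})+[0,qw)\times[0,w)^{n-2}\subset\mathbb R^{n-1}.
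$$

These bricks are disjoint and have volume $qw^{n-1}$. If $y$ lies in one of them, then every coordinate of $(y,\ nx-\sum_iy_i)$ is within $(q+n)w$ of $[0,\rho]$.

Put $\rho'=\rho+2(q+n)w$. The set of all $y$ with this property has volume $(\rho')^{n-1}$ times a value of the density of a sum of $n$ independent uniform variables on $[0,1]$. That density is at most $D_n/n$. The largest multiplicity $N$ thus satisfies

$$
\frac{N\theta}{d}\le\frac{D_n(\rho')^{n-1}\theta}{w^n}=\frac{(\rho'/\rho)^{n-1}}{(1+1/q)^n}.
$$

The right side is less than one for small $r$. Lemma 6.3 then gives

$$
E(\mu)\le\Big(1+\frac1{nq}\Big)\Big(1+\frac1q\Big)\frac\rho2(D_nr)^{1/n}.
$$

Since $q$ is arbitrary, the proof is complete. ∎

## 7 Comparisons and Examples

### 7.1 The Parameters Used for HyNTP

The aperiodic examples of [1] all have $\theta\ge\rho$. Treating their rate ranges as known bounds gives the following optimal errors for self-clocked algorithms. Each value applies both to a prescribed rate and to every averaging rule.

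| Nodes | Oscillator rates | $T_2/T_1$ | Optimal error in log-rate |
|---|---|---|---|
| 5 | $(0.85,1.15)$ | 10 | $0.151$ |
| 4 | $(0.5,1.5)$ | 5 | $0.549$ |
| 100 | $(0.85,1.15)$ | 10 | $0.151$ |

For a prescribed rate, following one free-running oscillator is already optimal in these examples. This does not contradict the convergence reported in [1]. It measures what HyNTP gains by evolving in universal time.

### 7.2 Nearly Periodic Communication

By Theorem 4.3, tracking the mean with error $\rho/4$ requires

$$
\theta/\rho\le2^{-n}(3n+3)^{n/(n-1)} .
$$

The timing uncertainty must therefore be exponentially small in the number of nodes. For $n=100$ and $\theta=10^{-6}\rho$, the optimal error is still at least $0.41\rho$.

### 7.3 Two Ways to Remove the Obstruction

Both constructions use (8) with zero flags, and their convergence follows from Lemma 6.1.

If $T_1=T_2=1$, node 1 can set $c(j)=x^*-\ln h_1(j-1)$. This tracks a prescribed rate exactly.

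If the digraph is complete and node $k$ also transmits $h_k(j-1)$, node 1 can set

$$
c(j)=\frac1n\sum_k\ln\frac{h_k(j-1)}{h_1(j-1)} .
$$

This tracks $\mu$ exactly for every $\theta$. Theorem 4.1 thus needs both aperiodicity and the restriction on messages.

## 8 Conclusion

Under aperiodic exchange of clock readings, leader rules are the only rules that a deterministic self-clocked algorithm can track exactly from every initial condition under vanishing noise and wander. The optimal error for the mean has order $\rho\min\{1,\theta/\rho\}^{1/n}$, with exact constants at both ends of the range. The matching controller uses knowledge of the graph and a distinguished node, and we claim no uniform bound on its convergence time. Randomized algorithms, and the exact error for intermediate values of $\theta/\rho$, are not settled here.

## A Appendix

### A.1 Proof of Lemma 5.1

By compactness, there is $\delta>0$ such that the intervals $I_P=(e^{P-\theta+\delta},e^{P-\delta})$, $P\in\mathcal P$, cover $[e^{f(\alpha)-\varepsilon},e^{f(\alpha)+\varepsilon}]$. Start from any initial condition with $\nu_0=1$ and any $P_0\in\mathcal P$.

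At event $j\ge1$, keep $P_j=P_{j-1}$ if $\sigma_j\in I_{P_{j-1}}$. Otherwise move cyclically to the next element of $\mathcal P$. Put $\Delta_j=\tilde\tau_1(t_j)-je^{P_j}$, and choose $\nu_j\in[1,e^\theta]$ to minimize $|\Delta_j+\sigma_j\nu_j-e^{P_j}|$.

This defines a nominal solution, so $\sigma_j\to e^x$ with $|x-f(\alpha)|\le\varepsilon$. Some $I_P$ contains $\sigma_j$ for all large $j$, and the cyclic search cannot then move past it. Hence $P_j$ is eventually constant. Call its final value $P$. Then $\sigma_j\in I_P$ for large $j$, and $v=P-x\in[\delta,\theta-\delta]$.

For large $j$, the values of $\sigma_j\nu-e^P$ with $\nu\in[1,e^\theta]$ include $[-b,b]$, where $b=e^P(1-e^{-\delta})$. Also,

$$
\Delta_{j+1}=\Delta_j+\sigma_{j+1}\nu_j-e^P,\qquad \sigma_{j+1}-\sigma_j\to0 .
$$

Therefore $|\Delta_{j+1}|\le\max\{|\Delta_j|-b,0\}+o(1)$, which implies $\Delta_j\to0$. It follows that $\nu_j\to e^{P-x}$. Since all offsets vanish, the solution is locked at $P$. ∎

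### A.2 Proof of Lemma 5.2

Use a superscript $i$ for a locked solution that witnesses $p^i\in S_P$. Fix a large integer $J$. Define a new solution with event times $t_j=je^u$. Start node $i$ from its adjustable clock reading and state at event $J$ of solution $i$, and set

$$
\begin{aligned}
a_i(t)&=e^{-u}h^i_i(J+j),\qquad t\in[t_j,t_{j+1}),\\
m_{ik}(j)&=\tilde\tau^i_k(t^i_{J+j})-\tilde\tau^k_k(t^k_{J+j}).
\end{aligned}
$$

The rates tend to $e^{\beta_i}\in(1,e^\rho)$, so they satisfy (1) if $J$ is large. Both terms in $m_{ik}(j)$ equal $(J+j)e^P+o(1)$. The new solution is therefore asymptotically nominal at $\beta$. Both perturbations can be made uniformly small by increasing $J$.

Suppose that each node $i$ has, at event $j$, the reading and state it had at event $J+j$ of solution $i$. It then receives the same values and observes the same internal increment as in that solution. By (2), the correspondence holds at event $j+1$. Induction gives $\tilde\tau_i(t_j)=(J+j)e^P+o(1)$ for all $i$, so the new solution synchronizes at $P-u$. ∎

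### A.3 Proof of Lemma 5.3

Let $p^-$ and $p^+$ be the coordinatewise infimum and supremum of $S_P$. Take $p^k=\alpha^k+v_k\mathbf 1\in S_P$ for $k=1,\dots,n$. Let $p$ be their coordinatewise maximum, and let $u=\max_kv_k$.

Every coordinate of $p$ is less than $\rho+u$. It also exceeds $u$, as is seen from an index $k$ with $v_k=u$. Hence $p-u\mathbf 1\in Q$. Lemma 5.2 and (5) give $|P-f(p)|\le\varepsilon$. Letting $p^k_k\to p^+_k$ for each $k$ yields $f(p^+)\le P+\varepsilon$. The same argument with minima yields $f(p^-)\ge P-\varepsilon$. ∎

### A.4 Proof of Lemma 5.4

Fix $\alpha^0\in Q$ and put $x=f(\alpha^0)$. On a small open ball $U$ around $\alpha^0$, the continuous map

$$
\psi(\alpha)=\alpha+(x-f(\alpha))\mathbf 1
$$

takes values in $Q$, and hence in $f^{-1}(x)$. Each $\psi_i(U)$ is an interval, and the product of these intervals lies in $f^{-1}(x)$.

By (5), this level set has empty interior. Some $\psi_\ell(U)$ is therefore a single point, so $f=\alpha_\ell+c$ on $U$. Distinct leader rules cannot agree on a nonempty open set. The pair $(\ell,c)$ is thus locally constant, and $Q$ is connected. ∎

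### A.5 Proof of Lemma 6.1

For $i\ge2$ we have $\bar y_i(j)=\tilde\tau_1(t_j)+(W\chi(j))_i+o(1)$. Hence

$$
\lambda_i(j)=e^{c(j-1)}h_1(j-1)+\big(W\chi(j)-W\chi(j-1)\big)_i+o(1). \tag{12}
$$

Let $\Lambda_j$ be the diagonal matrix with entries $h_i(j)/h_i(j-1)$, $i\ge2$. These entries are at most $H$ and equal $h_1(j)/h_1(j-1)+o(1)$. Since $h_i(j)\ge1$, equations (8) and (12) give

$$
\begin{aligned}
\chi(j+1)={}&W\chi(j)+\Lambda_jW\big(\chi(j)-\chi(j-1)\big)+\kappa\xi(j)\\
&+\big(e^{c(j-1)}-e^{c(j)}\big)h_1(j)\mathbf 1+o(1).
\end{aligned}
$$

Subtract $\chi^\xi=W\chi^\xi+\kappa\xi$. The terms containing $W$ have norm at most $(1+3H)\|W\|V_\xi(j)\le V_\xi(j)/2$. This proves (9).

Under the additional hypotheses, (9) gives $\chi(j)\to0$. By (12), $\lambda_i(j)/h_i(j-1)\to e^{c+\alpha_1-\alpha_i}$. The coefficient of $\min\{s,1\}$ in (8) tends to zero, so (4) follows. ∎

### A.6 Proof of Proposition 6.2

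*Choice of parameters.* The sets $A_i$ are open, and $\overline Q$ and $[0,\theta]$ are compact. By (10), there are thus a finite list $\mathcal C$ and $\zeta\in(0,1)$ such that each $\alpha\in\overline Q$ has a *good* correction $c\in\mathcal C$. This means that $(\ln h,\ln\lambda)\in A_i$ for each $i$ whenever, for some $v\in[0,\theta]$,

$$
|h-e^{\alpha_i+v}|\le\zeta,\qquad |\lambda-e^{\alpha_1+c+v}|\le\zeta .
$$

Choose $\kappa>0$ so small that $V_0(j)\le3\kappa$ implies $|W\chi(j)-W\chi(j-1)|_\infty\le\zeta/2$.

Suppose that $\xi_i=1$. A shortest path from $i$ to node 1 enters node 1 from some $k\in\mathcal N(1)$. A power of $W$, possibly $W^0$, then has a positive $(k,i)$ entry, so $\chi^\xi_k>0$. We can therefore choose $\gamma>0$ such that

$$
\max_{k\in\mathcal N(1)}\chi^\xi_k\ge2\gamma\qquad\text{for every }\xi\ne0 .
$$

By (9), every asymptotically nominal solution eventually satisfies

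$$
V_\xi(j)\le B:=2\big(\kappa+He^{\max\mathcal C}\big)+1\qquad\text{for all }\xi .
$$

This constant does not depend on $M_0$. Choose $M_0$ with $2^{-M_0}B<\min\{\kappa,\eta^n\gamma/2\}$.

Fix a solution that is asymptotically nominal at $\alpha$. Iterating (9) gives the following for all large $j$.

- **(A)** If no switch occurs at events $j-M_0,\dots,j-1$, then $V_0(j)\le3\kappa$.
- **(B)** If, in addition, the flags equal a constant $\xi$ at these events, then $|\chi(j)-\chi^\xi|_\infty\le\gamma/2$.

*Switching stops.* Otherwise node 1 switches to a good correction at arbitrarily late events $j_0$, and next switches at some $j_1\ge j_0+M+2M_0$. By (A), (12), and the definition of a good correction, all nodes pass at the events $j_0+M_0+1,\dots,j_1$. The flags therefore vanish from $j_0+M_0+M$ through $j_1$. By (B), $|\chi(j_1)|_\infty\le\gamma/2$. As the noise tends to zero, there is no alarm at $j_1$ when $j_0$ is large. This is a contradiction.

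Consequently, $c(j)$ is eventually a constant $c$, and alarms eventually cease.

*Failures stop.* Node 1 eventually passes, because it has no alarms. Suppose that a follower fails at a sufficiently late event $j_0$. Its flag is raised at the $M$ events starting at $j_0$.

During these events, any other flag changes at most twice, since a flag that rises stays raised for at least $M$ events. The flag vector is thus constant and nonzero on at least $M/(2n)=M_0$ consecutive events. By (B), at the following event some $k\in\mathcal N(1)$ has $\chi_k\ge3\gamma/2$. This causes an alarm, which is a contradiction.

*The limit.* All nodes eventually pass at every event, so the flags vanish. Lemma 6.1 gives (4) with $x=\alpha_1+c$. Take a subsequence along which $\ln\nu_{j-1}$ converges to some $v\in[0,\theta]$. Along it, the pair tested by node $i$ tends to $(\alpha_i+v,x+v)$. This proves (11). ∎

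### A.7 Proof of Lemma 6.3

Let $b^k$ denote the centers. Give the cubes with a common mean distinct ranks in $\{0,\dots,N-1\}$, and set

$$
x_k=\mu(b^k)-\frac d2+\frac dN\operatorname{rank}(k).
$$

Then $|x_k-\mu(b^k)|\le d/2$, and the labels of distinct cubes differ by at least $d/N>\theta$. For small $\delta>0$, the intervals $J_k=(x_k-\delta,x_k+\theta+\delta)$ have disjoint closures. Define

$$
A_i=\bigcup_k\big\{(p,P):\ P\in J_k,\ |p-P+x_k-b^k_i|<w/2+\delta\big\}.
$$

If $\alpha$ lies in cube $k$, then $x=x_k$ satisfies (10). Proposition 6.2 therefore applies.

In (11), the number $x+v$ lies in exactly one $\overline{J_k}$. For this $k$ and every $i$,

$$
|\alpha_i-x+x_k-b^k_i|\le w/2+\delta .
$$

Averaging over $i$ gives $|x-\mu(\alpha)|\le(w+d)/2+\delta$. Let $\delta\to0$. ∎
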